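# CUTOFF AND ITS PROFILE FOR THE PARTICLE SYSTEMS OF GRANULAR MEDIA EQUATIONS

Claude

*Autonomous unpublished manuscript*

We determine how Malrieu's projected particle system approaches equilibrium in total variation when the number $N$ of particles is large. The interaction potential is even and regular, and its Hessian grows at infinity between two positive powers. It need not be convex, but the nonlinear equation is assumed to have a single centered equilibrium, which is nondegenerate. We check this last assumption for all convex potentials of the class, among them $|x|^3$, and for the double wells $|x|^4-\beta|x|^2$. The worst-case distance falls from 1 to 0 in a bounded window around $\log N/(2\omega)$, with a Gaussian profile. Here $\omega$ is the smaller of two spectral gaps, that of a tagged particle and that of the linearized equation. If the labels are forgotten, the same holds with the second gap alone. For convex potentials this second cutoff comes strictly earlier.

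*AMS subject classifications.* Primary 60J60, 60K35; secondary 35K55, 82C22.

*Key words and phrases.* Interacting particle system, granular media, cutoff phenomenon, limit profile, propagation of chaos.

## 1. Introduction.

This paper is about the time that a large particle system needs to reach equilibrium when its mean field limit is the granular media equation

$$\frac{\partial u}{\partial t}=\nabla\cdot[\nabla u+u\,\nabla W*u].\tag{1.1}$$

Throughout, the potential $W:\mathbb R^d\to\mathbb R$ is of class $C^2$ and satisfies

$$W(-x)=W(x).\tag{H1}$$

There are constants $p>2$, $c_0>0$ and $C_0\ge0$ such that

$$\operatorname{Hess}W(x)\ge(c_0|x|^{p-2}-C_0)\operatorname{Id},\tag{H2}$$

and a polynomial $P$ such that

$$|\operatorname{Hess}W(x)-\operatorname{Hess}W(y)|\le|x-y|\,(P(x)+P(y)).\tag{H3}$$

REMARK 1.1. Heated granular media correspond to $d=1$ and $W(x)=|x|^3$ [4]. This potential satisfies (H1)–(H3), although it is not uniformly convex. The condition $p>2$ makes the worst-case mixing time finite, which it is not for a quadratic potential.

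Let $\mathcal M=\{y\in(\mathbb R^d)^N:\sum_iy_i=0\}$, let $\pi$ be the orthogonal projection on $\mathcal M$, and put $U(y)=\frac1{2N}\sum_{i,j}W(y_i-y_j)$. The projected particle system of Malrieu [19] is the diffusion on $\mathcal M$ given by

$$dY_t=\sqrt2\,\pi\,dB_t-\nabla U(Y_t)\,dt.\tag{1.2}$$

We write $\mathbf L$ for its generator and $\mathbf P_t$ for its semigroup. It is reversible for the probability measure $u_\infty^{(N)}\propto e^{-U}$ on $\mathcal M$.

When $\operatorname{Hess}W\ge\rho>0$, it is shown in [19] that the relative entropy decays at least like $e^{-2\rho t}$, for every $N$. From an initial entropy of order $N$, equilibrium is therefore reached by time $\log N/(2\rho)+O(1)$. Three questions remain:

1. What is the true time, and what replaces $\rho$ without uniform convexity?
2. Is the convergence abrupt, that is, is there a cutoff [13]?
3. What is the shape of the transition?

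The answers involve two spectral gaps. Let $\mathcal P$ be the set of centered probability measures on $\mathbb R^d$ with moments of all orders. A subset of $\mathcal P$ is called *bounded* if each moment is bounded on it. An *equilibrium* is a measure $u_\infty\in\mathcal P$ with density proportional to $e^{-V}$, where $V=W*u_\infty$. There is always at least one (Lemma 2.4).

At equilibrium, a tagged particle has generator $L=\Delta-\nabla V\cdot\nabla$. We denote its spectral gap in $L^2(u_\infty)$ by $\lambda$, which is positive. The gap of the linearization of (1.1), translations excluded, is

$$\Lambda=\inf\Big\{\mathcal Q(\theta):\ \int|\nabla\theta|^2du_\infty=1,\ \int\nabla\theta\,du_\infty=0\Big\},$$

where $\theta$ runs over the domain of $L$ and

$$\mathcal Q(\theta)=\int(L\theta)^2du_\infty+\iint W(x-y)L\theta(x)L\theta(y)\,u_\infty(dx)u_\infty(dy).$$

Our last assumption rules out phase transitions:

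$$\text{there is only one equilibrium, and }\Lambda>0.\tag{H4}$$

PROPOSITION 1.2. *Assume* (H1)–(H3).

1. *If $W$ is convex, then* (H4) *holds and $\Lambda>\lambda$. If moreover $\operatorname{Hess}W\ge\rho$, then $\Lambda\ge\lambda+\rho\ge2\rho$.*
2. *If $W(x)=|x|^p-\beta|x|^2$ with $3\le p\le4$ and $\beta\in\mathbb R$, then* (H4) *holds and $\Lambda\ge\lambda$.*

Put $d_N(y,t)=\|\mathbf P_t(y,\cdot)-u_\infty^{(N)}\|_{\rm TV}$. Let $\tilde d_N(y,t)$ be the same distance for unlabelled particles, that is, between the two laws of the empirical measure. Finally, put

$$\omega=\min(\lambda,\Lambda),\qquad\Psi(r)=\|\mathcal N(r,1)-\mathcal N(0,1)\|_{\rm TV}=\frac1{\sqrt{2\pi}}\int_{-r/2}^{r/2}e^{-z^2/2}dz.$$

THEOREM 1.3. *Assume* (H1)–(H4). *There are constants $a_*,\tilde a_*\in(0,\infty)$ such that, for every $s\in\mathbb R$,*

$$\lim_{N\to\infty}\ \sup_{y\in\mathcal M}d_N\Big(y,\frac{\log N}{2\omega}+s\Big)=\Psi(a_*e^{-\omega s}),$$

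$$\lim_{N\to\infty}\ \sup_{y\in\mathcal M}\tilde d_N\Big(y,\frac{\log N}{2\Lambda}+s\Big)=\Psi(\tilde a_*e^{-\Lambda s}).$$

The mixing time at precision $\varepsilon\in(0,1)$ is thus

$$\frac{\log N}{2\omega}+\frac1\omega\log\frac{a_*}{\Psi^{-1}(\varepsilon)}+o(1).$$

For a convex potential there are two distinct cutoffs. Between them, no test can distinguish the cloud of particles from equilibrium, while the labelled system can still be almost singular to it.

The constants $a_*$ and $\tilde a_*$ are the suprema of the amplitudes in the next result. These are defined from the nonlinear equation in (3.7).

THEOREM 1.4. *Assume* (H1)–(H4). *There are bounded functions $a,\tilde a:\mathcal P\to[0,\infty)$, continuous for the Wasserstein distance $\mathrm W_2$ and not identically zero, such that the following holds for every $s\in\mathbb R$ as $N\to\infty$.*

1. *Uniformly over the configurations $y\in\mathcal M$ whose empirical measure $u_0$ lies in a given bounded set,*
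$$d_N\Big(y,\frac{\log N}{2\omega}+s\Big)-\Psi(a(u_0)e^{-\omega s})\to0.$$
2. *With the same uniformity,*
$$\tilde d_N\Big(y,\frac{\log N}{2\Lambda}+s\Big)-\Psi(\tilde a(u_0)e^{-\Lambda s})\to0.$$
3. *If $Y_0$ is the projection of $N$ independent variables with law $u_0\in\mathcal P$, then*
$$\big\|\mathcal L(Y_{\log N/(2\Lambda)+s})-u_\infty^{(N)}\big\|_{\rm TV}\to\Psi(\tilde a(u_0)e^{-\Lambda s}).$$

*If $d=1$ and $W$ is convex, then $a(u_0)>0$ for every $u_0\ne\delta_0$.*

When an amplitude vanishes, the theorem only says that equilibrium is reached before the corresponding window. The third point concerns the initial data of [19]. For uniformly convex potentials of our class, the time $\log N/(2\rho)$ is then too long by a factor of at least 2.

Let us compare with earlier work. The long time behavior of (1.1) without uniform convexity is studied in [5, 7, 8]. Delarue and Tse [11] derive uniform propagation of chaos on the torus from the stability of the limit equation. Logarithmic Sobolev constants of particle systems are related to the mean field problem in [12, 20, 22]. Such constants bound the mixing time from above.

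Cutoff is classical for independent particles [3], and it is known for the Curie–Weiss model [18]. For interacting diffusions it has been located in Dyson models with explicit eigenfunctions [6, 10], and when the spectral gap equals the curvature [9]. Salez [21] proved that diffusions with nonnegative curvature have a cutoff as soon as the mixing time is much larger than the relaxation time. His criterion is available for convex $W$, but it gives neither the location nor the profile. To our knowledge, these were not known for (1.2) with any potential satisfying (H2).

Section 2 collects estimates for the nonlinear process, and Section 3 finds its exact behavior at large times. In Section 4 we show that the particle system stays at a bounded Euclidean distance from independent particles, and that it forgets any bounded displacement at a rate independent of $N$. Section 5 exhibits a function of the particle system which is almost an Ornstein–Uhlenbeck process. Section 6 combines these facts: shortly before the cutoff, the system is at a bounded distance from an equilibrium configuration pushed along the gradient of that function.

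We write $w(x)=1+|x|$, $\langle\phi,\sigma\rangle=\int\phi\,d\sigma$ and $\|\sigma\|_k=\int w^kd|\sigma|$. We fix $m\ge2$ such that $|\nabla W|+|\operatorname{Hess}W|\le Cw^m$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 2. Estimates for the nonlinear process.

This section does not use (H4). For $u_0\in\mathcal P$, the nonlinear process solves

$$dX_t=\sqrt2\,dB_t-\nabla W*u_t(X_t)\,dt,\qquad u_t=\mathcal L(X_t).\tag{2.1}$$

It stays centered because $\nabla W$ is odd. Once the curve $(u_t)$ is frozen, (2.1) is an ordinary stochastic differential equation. We denote its transition kernels by $P_{s,t}$ and put $u_t^x=\delta_xP_{0,t}$, so that $u_t=\int u_t^x\,u_0(dx)$.

Integrating (H2) along a segment gives

$$(\nabla W(x)-\nabla W(y))\cdot(x-y)\ge c|x-y|^p-C_0|x-y|^2,\tag{2.2}$$

and $\nabla W*u_t$ satisfies the same inequality. By symmetrization, two nonlinear processes driven by the same Brownian motion satisfy

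$$\mathbb E|X_t-X_t'|^2\le e^{2C_0t}\,\mathbb E|X_0-X_0'|^2.\tag{2.3}$$

### 2.1. *Moments.*

LEMMA 2.1. *Let $k\ge2$ and $\delta>0$. Then $P_{s,t}w^k\le C_k(w^k+\|u_s\|_k)$. Moreover, whatever the initial conditions,*

$$P_{s,t}w^k\le C_{k,\delta}\quad\text{for }t\ge s+\delta,\qquad\mathbb E\,w(Y_t^i)^k\le C_{k,\delta}\quad\text{for }t\ge\delta.$$

PROOF. The function $\widetilde W=W-W(0)+C_0|x|^2/2$ is convex and at least $c|x|^p$. For a centered measure $\nu$ with second moment $m_2(\nu)$, put $\mathcal E=\iint\widetilde W(x-y)\,d\nu\,d\nu$. Convexity and Jensen's inequality give

$$x\cdot\nabla\widetilde W*\nu(x)\ge\widetilde W*\nu(x)-\widetilde W*\nu(0)\ge\widetilde W(x)-\mathcal E,$$

$$\iint(x-y)\cdot\nabla\widetilde W(x-y)\,d\nu\,d\nu\ge\mathcal E\ge c\,m_2(\nu)^{p/2}.$$

Let $X$ be any solution of the frozen equation, and let $\Gamma_t=1+|X_t|^2+3m_2(u_t)$. The drift of $\Gamma$ is at most

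$$C\Gamma-2\widetilde W(X)+2\mathcal E-3\mathcal E\le C-c\Gamma^{p/2},$$

and its quadratic variation has rate at most $C\Gamma$. Hence $z(t)=\mathbb E\Gamma_t^{k/2}$ satisfies $z'\le C-cz^{1+(p-2)/k}$. This gives the two bounds on $P_{s,t}$. The same computation applies to $\Gamma_t=1+|Y_t^i|^2+3|Y_t|^2/N$, with the empirical measure in place of $u_t$. □

Thus solutions starting in a bounded set stay in a bounded set. For $t\ge1$, all solutions lie in one bounded set $\mathcal K_*$, which we may take compact for $\mathrm W_2$.

The same computation shows that (2.1) is well posed. Replace $\widetilde W$ by its Moreau–Yosida approximations, whose gradients are Lipschitz. The moments are then bounded on finite time intervals, uniformly in the approximation, and one passes to the limit by tightness. Uniqueness follows from (2.3).

### 2.2. *Forgetting the starting point.*

Let $\chi^2(\nu\,|\,\nu')=\int(d\nu/d\nu')^2d\nu'-1$.

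LEMMA 2.2. *With constants independent of $u_0$, for all probability measures $\nu,\nu'$,*

$$|\nabla P_{s,t}\phi|^2\le\frac C{t-s}\big(P_{s,t}\phi^2-(P_{s,t}\phi)^2\big)\qquad(0<t-s\le1),\tag{2.4}$$

$$\chi^2(\nu P_{s,t}\,|\,\nu'P_{s,t})\le C_\delta e^{-c(t-s)}\qquad(t-s\ge\delta>0),\tag{2.5}$$

$$\mathrm W_2(\nu P_{s,t},\nu'P_{s,t})\le Ce^{-c(t-s)}\,\mathrm W_2(\nu,\nu').\tag{2.6}$$

PROOF. The derivative of the stochastic flow has norm at most $e^{C_0(t-s)}$. This gives (2.4) by Bismut's formula. It also gives (2.6) for $t-s\le1$, and a Poincaré inequality with a uniform constant for the measures $\delta_xP_{s,s+1}$ (see [2], Section 4.7).

By (2.2), two solutions driven by the same Brownian motion are within a deterministic distance $C_\delta$ after time $\delta/2$, wherever they start. Adding to one of them a bounded drift directed toward the other makes them meet within a further time $\delta/2$, as in [1]. Girsanov's theorem and the joint convexity of $\chi^2$ then bound the left side of (2.5) by $C_\delta$.

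In particular, there is $q<1$ such that $Q=P_{s,s+1}$ satisfies $\|\delta_xQ-\delta_yQ\|_{\rm TV}\le q$ for all $x,y$. Regard $Q$ as an operator from $L^2(\nu Q)$ to $L^2(\nu)$. Then $QQ^*$ is a self-adjoint Markov operator which multiplies oscillations by at most $q$. By the spectral theorem, $Q$ and $Q^*$ have norm at most $\sqrt q$ on centered functions.

For $Q^*$, this says that $\chi^2$ contracts by the factor $q$ in unit time, which proves (2.5). For $Q$, it says that $\operatorname{Var}_\nu(Q\phi)\le q\operatorname{Var}_{\nu Q}(\phi)$. By decomposition of the variance,

$$(1-q)\operatorname{Var}_{\nu Q}(\phi)\le\int\operatorname{Var}_{\delta_xQ}(\phi)\,\nu(dx)\le C\int|\nabla\phi|^2d(\nu Q).$$

Hence, for $t\ge s+1$,

$$|\nabla P_{s,t}\phi(x)|^2\le C\operatorname{Var}_{\delta_xP_{s,s+1}}(P_{s+1,t}\phi)\le Cq^{t-s}\operatorname{Var}_{\delta_xP_{s,t}}(\phi)\le Cq^{t-s}P_{s,t}|\nabla\phi|^2(x).$$

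By Kuwada's duality [17], a bound $|\nabla P\phi|^2\le A^2P|\nabla\phi|^2$ for bounded Lipschitz $\phi$ implies that the kernel $P$ is $A$-Lipschitz for $\mathrm W_2$. This gives (2.6). □

### 2.3. *Smoothing and limit points.*

LEMMA 2.3. *Let $u_t,u_t'$ be two solutions starting in a bounded set, let $\sigma_t=u_t-u_t'$, and let $k\ge m$. Then*

$$\sup_{t\le1}\|\sigma_t\|_k\le C\|\sigma_0\|_k,\qquad\|\sigma_1\|_k\le C\min\big(\|\sigma_0\|_m,\mathrm W_2(u_0,u_0')\big).$$

PROOF. We have

$$\langle\phi,\sigma_t\rangle=\langle P_{0,t}\phi,\sigma_0\rangle-\int_0^t\langle\nabla P_{r,t}\phi\cdot\nabla W*\sigma_r,\,u_r'\rangle\,dr.$$

If $|\phi|\le w^k$, then (2.4) and Lemma 2.1 bound the integrand by

$$C(t-r)^{-1/2}\min\big(\|\sigma_r\|_m,\mathrm W_2(u_r,u_r')\big).$$

The first claim follows from the singular Gronwall lemma. The function $P_{0,1}\phi$ is bounded and Lipschitz, uniformly in $\phi$. The second claim then follows from the first one with $k=m$ and from (2.3). □

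LEMMA 2.4. *Every solution has an equilibrium among its $\mathrm W_2$-limit points as $t\to\infty$.*

PROOF. The free energy $\eta(u)=\int u\log u+\frac12\int W*u\,du$ is bounded below on $\mathcal K_*$. It is finite at time 1, because Girsanov's theorem shows that $u_1$ has finite entropy relative to the bounded density $u_0*\mathcal N(0,2\operatorname{Id})$. The drift is square integrable, so the classical dissipation identity holds [7, 14]:

$$\eta(u_t)+\int_1^tI(u_r)\,dr=\eta(u_1),\qquad I(u)=\int|\nabla\log u+\nabla W*u|^2du.$$

Choose $t_n\to\infty$ such that $I(u_{t_n})\to0$ and $u_{t_n}\to v$ in $\mathcal K_*$. Then $\nabla v+v\nabla W*v=0$ in the sense of distributions, so $v$ is an equilibrium. □

## 3. Long time behavior of the nonlinear process.

### 3.1. *The linearized equation.*

Let $u_\infty$ be an equilibrium and $P_t=e^{tL}$. By (2.5) and symmetry, $P_t$ has a bounded kernel with respect to $u_\infty$ for every $t>0$. So $L$ has discrete spectrum and $\lambda>0$.

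Let $H$ be the space of centered functions of $H^1(u_\infty)$, with norm $\|\theta\|_H^2=\int|\nabla\theta|^2du_\infty$. Define

$$K\theta(x)=\int\nabla W(x-y)\cdot\nabla\theta(y)\,u_\infty(dy)+\text{constant},\qquad G=L+K,$$

where the constant makes $K\theta$ centered. Then $|K\theta|+|\nabla K\theta|\le Cw^m\|\theta\|_H$, and $K$ is bounded and symmetric on $H$. Therefore $G$ is self-adjoint on $H$ with compact resolvent. It vanishes on linear functions.

Two integrations by parts show that $\mathcal Q$ is the quadratic form of $-G$. Hence $\Lambda$ is the lowest eigenvalue of $-G$ on the orthogonal complement of the linear functions. By Bochner's formula,

$$\mathcal Q(\theta)=\int\|\operatorname{Hess}\theta\|_{\rm HS}^2\,du_\infty+\frac12\iint\operatorname{Hess}W(x-y)\big[\nabla\theta(x)-\nabla\theta(y)\big]\,du_\infty du_\infty,\tag{3.1}$$

where $A[v]$ stands for $v\cdot Av$.

PROOF OF PROPOSITION 1.2. Let $W$ be convex, and choose $R$ such that $\operatorname{Hess}W>0$ outside the ball of radius $R$. Start two nonlinear processes $X,Z$ from an optimal coupling of two equilibria, with the same Brownian motion, and put $D=X-Z$. The function $\mathbb E|D_t|^2$ is nonincreasing and minimal at $t=0$, so it is constant. With primes denoting an independent copy, this gives

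$$\mathbb E\big[(\nabla W(X-X')-\nabla W(Z-Z'))\cdot(D-D')\big]=0.$$

Thus $D=D'$ almost surely on $\{|Z-Z'|>R\}$. Comparing both with a third, distant copy shows that $D$ is constant. Since $D$ is centered, the two equilibria coincide.

Now let $\theta$ attain $\Lambda$. The first term of (3.1) is at least $\lambda$, by the Poincaré inequality applied to $\nabla\theta$. The second term is positive, since otherwise the preceding argument would make $\nabla\theta$ constant. If $\operatorname{Hess}W\ge\rho$, the second term is at least $\rho$, and $\lambda\ge\rho$ because $\operatorname{Hess}V\ge\rho$.

For the second family, $\iint W(x-y)\,d\sigma\,d\sigma\ge0$ whenever $\sigma$ has zero mass and zero mean. Indeed, $|x|^2$ contributes zero. For $p<4$, the function $|x|^p$ is a positive multiple of $\int(\cos\xi\cdot x-1+(\xi\cdot x)^2/2)|\xi|^{-d-p}d\xi$, and the case $p=4$ is a limit. Two equilibria $u,v$ therefore satisfy

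$$\int\log\frac uv\,d(u-v)=-\iint W(x-y)\,d(u-v)\,d(u-v)\le0,$$

so $u=v$. Taking $\sigma=(L\theta)u_\infty$ gives $\mathcal Q(\theta)\ge\int(L\theta)^2du_\infty\ge\lambda$ in the definition of $\Lambda$. □

From now on (H4) is assumed. Let $(\theta_k)$ and $(\psi_k)$ be $H$-orthonormal bases of $\ker(G+\Lambda)$ and $\ker(L+\lambda)$. Put $T_t=e^{tG}$, and let

$$\Pi\phi=-\sum_k\theta_k\int\phi\,L\theta_k\,du_\infty$$

be the projection on the first eigenspace. Test functions are identified with their centered versions.

LEMMA 3.1. *There is $\Lambda'>\Lambda$ such that, if $\phi\in C_c^\infty$ and $|\phi|\le w^m$, then $T_t\phi=\ell+e^{-\Lambda t}\Pi\phi+R_t\phi$ with $\ell$ linear and*

$$|R_t\phi|+\sqrt{t\wedge1}\,|\nabla R_t\phi|\le Ce^{-\Lambda't}w^m.$$

*Also $|\theta_k|+|\nabla\theta_k|\le Cw^m$, and $\theta_k$ is of class $C^3$ with derivatives of polynomial growth. The same statements hold for $P_t$, $\lambda$ and $\psi_k$, with $\ell=0$.*

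PROOF. We use the formula

$$T_t\phi=P_t\phi+\int_0^tP_{t-r}KT_r\phi\,dr.\tag{3.2}$$

By (2.4), Lemma 2.1 and the boundedness of the kernel of $P_{1/2}$, it gives

$$|T_1\theta|+|\nabla T_1\theta|\le Cw^m\|\theta\|_H\qquad(\theta\in H).$$

This bounds $\theta_k=e^\Lambda T_1\theta_k$ and its gradient.

For $t\le2$ we have $\|P_t\phi\|_H\le Ct^{-1/2}$, and so $\|T_t\phi\|_H\le Ct^{-1/2}$ by Gronwall's lemma. Returning to (3.2) gives $|T_t\phi|+\sqrt t\,|\nabla T_t\phi|\le Cw^m$. For $t\ge2$, write $R_t\phi=T_1T_{t-2}R_1\phi$ and apply the spectral theorem in $H$.

The higher derivatives of $\theta_k$ are bounded by the interior Schauder estimates for $(L+\Lambda)\theta_k=-K\theta_k$, on balls of polynomially small radius. These apply because, by (H3), the local $C^{1,1}$ norms of $\nabla V$ and $K\theta_k$ grow polynomially. For $P_t$, take $K=0$. □

### 3.2. *The leading term.*

PROPOSITION 3.2. *For all $u_0,u_0'\in\mathcal P$ and $t\ge2$,*

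$$\|u_t-u_t'\|_{2m}\le Ce^{-\Lambda t}\min\big(1,\mathrm W_2(u_0,u_0')\big).\tag{3.3}$$

*The limits*

$$\theta=\lim_{t\to\infty}e^{\Lambda t}\sum_k\langle\theta_k,u_t\rangle\,\theta_k,\qquad\psi^x=\lim_{t\to\infty}e^{\lambda t}\sum_k\langle\psi_k,u_t^x-u_t\rangle\,\psi_k$$

*exist and are bounded in $H$, and*

$$\|e^{\Lambda t}(u_t-u_\infty)+(L\theta)u_\infty\|_m\to0,\qquad\|e^{\lambda t}(u_t^x-u_t)+(L\psi^x)u_\infty\|_m\to0.\tag{3.4}$$

*All bounds and limits are uniform in $u_0\in\mathcal P$ and $x\in\mathbb R^d$.*

PROOF. *Step 1: a Duhamel inequality.* Put $\sigma_t=u_t-u_t'$ and $b_t=\nabla W*(u_t-u_\infty)$. Subtracting the two equations gives

$$\frac d{dt}\langle\phi,\sigma_t\rangle=\langle G\phi,\sigma_t\rangle-\langle\nabla\phi,J_t\rangle,\qquad J_t=b_t\sigma_t+(\nabla W*\sigma_t)(u_t'-u_\infty).$$

Itô's formula applied to $T_{t-r}\phi$, which is a classical solution by parabolic regularity, yields

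$$\langle\phi,\sigma_t\rangle=\langle T_{t-s}\phi,\sigma_s\rangle-\int_s^t\langle\nabla T_{t-r}\phi,J_r\rangle\,dr.\tag{3.5}$$

The linear part $\ell$ does not contribute, since $\sigma_s$ has zero mean and $J_r$ has zero mass by (H1).

Put $n(t)=\|\sigma_t\|_{2m}$ and $\varepsilon(t)=\|u_t-u_\infty\|_{2m}+\|u_t'-u_\infty\|_{2m}$. Then $\|J_t\|_m\le C\varepsilon(t)n(t)$. Suppose that $u_s$ and $u_s'$ lie in a bounded set. By Lemma 2.3, $n(t)\le Cn(s)$ on $[s,s+1]$, and $n(t)\le C\|\sigma_{t-1}\|_m$ afterwards. Let $\bar n(t)=\sup_{s\le r\le t}e^{\Lambda(r-s)}n(r)$. Lemma 3.1 and (3.5) give, for $t\ge s+1$,

$$\bar n(t)\le Cn(s)+C\,\bar n(t-1)\sup_{s\le r\le t-1}e^{\Lambda(r-s)}\varepsilon(r).\tag{3.6}$$

*Step 2: convergence.* Take $u'=u_\infty$, so that $\varepsilon=n$. If $n(s)$ is small enough, induction in (3.6) gives $\bar n(t)\le2Cn(s)$ for all $t$.

By Lemmas 2.4 and 2.3 and by (H4), every solution starting in $\mathcal K_*$ makes $n(s)$ that small at some time $s$. By (2.3) and the compactness of $\mathcal K_*$, this time can be taken bounded. Hence $\|u_t-u_\infty\|_{2m}\le Ce^{-\Lambda t}$ for $t\ge1$ and all $u_0\in\mathcal P$.

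*Step 3: two solutions.* The supremum in (3.6) is now at most $Ce^{-\Lambda s}$. For a fixed large $s$, the last term is absorbed by the left side. Since $n(t)\le C\,\mathrm W_2(u_0,u_0')$ on $[2,s]$ by (2.3) and Lemma 2.3, we obtain (3.3).

*Step 4: the expansion of $u_t$.* With $u'=u_\infty$ we have $\|J_t\|_m\le Ce^{-2\Lambda t}$ for $t\ge1$. The derivative of $e^{\Lambda t}\langle\theta_k,\sigma_t\rangle$ is $-e^{\Lambda t}\langle\nabla\theta_k,J_t\rangle$, which is integrable. This defines $\theta$. By (3.5),

$$\langle\phi-\Pi\phi,\sigma_t\rangle=\langle R_{t-1}\phi,\sigma_1\rangle-\int_1^t\langle\nabla R_{t-r}\phi,J_r\rangle\,dr=o(e^{-\Lambda t}),$$

uniformly over $|\phi|\le w^m$. This is the first half of (3.4).

*Step 5: the tagged particle.* Now let $\sigma_t=u_t^x-u_t$. Formula (3.5) holds with $P$ in place of $T$ and $J_t=b_t\sigma_t$. Lemma 2.1 gives $n(t)\le C$ for $t\ge1$, as well as the two smoothing bounds used in Step 1. Defining $\bar n$ with the rate $\lambda$, we get

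$$\bar n(t)\le Cn(s)+Ce^{-\Lambda s}\,\bar n(t-1).$$

Hence $n(t)\le Ce^{-\lambda t}$ and $\|J_t\|_m\le Ce^{-(\lambda+\Lambda)t}$ for $t\ge1$. The argument of Step 4 concludes the proof. □

### 3.3. *The amplitudes.*

Put $\theta^x=\mathbf 1_{\{\lambda\le\Lambda\}}\psi^x+\mathbf 1_{\{\Lambda\le\lambda\}}\theta$, and note that $\int\psi^xu_0(dx)=0$. We define

$$a(u_0)^2=\omega\int\|\theta^x\|_H^2\,u_0(dx),\qquad\tilde a(u_0)^2=\Lambda\|\theta\|_H^2.\tag{3.7}$$

LEMMA 3.3. *The functions $a$ and $\tilde a$ are bounded, $\mathrm W_2$-continuous and not identically zero. If $d=1$ and $W$ is convex, then $a(u_0)>0$ for $u_0\ne\delta_0$.*

PROOF. Boundedness is part of Proposition 3.2. For fixed $t\ge1$, the quantities $\langle\theta_k,u_t\rangle$ and $\int\langle\psi_k,u_t^x-u_t\rangle^2u_0(dx)$ are continuous in $u_0$, by (2.3) and Lemma 2.1. Continuity passes to the uniform limits.

Since $\theta_1$ is not affine, there is a bounded function $h$, orthogonal in $L^2(u_\infty)$ to the affine functions but not to $\theta_1$. Take $u_0=(1+\epsilon h)u_\infty$ with $\epsilon$ small. Step 2 with $s=0$ gives $\|J_t\|_m\le C\epsilon^2e^{-2\Lambda t}$. The coefficient of $\theta_1$ in $\theta$ is then $\epsilon\int h\theta_1du_\infty+O(\epsilon^2)$, so $\tilde a(u_0)>0$. If $\Lambda\le\lambda$, then $a\ge\tilde a$. Otherwise $a(u_\infty)>0$, because $\psi^x=\sum_k\psi_k(x)\psi_k$ when $u_0=u_\infty$.

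Let $d=1$ and let $W$ be convex. By Sturm's theorem, $\lambda$ is simple and has an increasing eigenfunction $\psi$. Proposition 3.2, applied from time $s$, defines the bounded function

$$F_s(x)=\lim_{t\to\infty}e^{\lambda(t-s)}\big(P_{s,t}\psi(x)-\langle\psi,u_t\rangle\big).$$

It is nondecreasing because the flow preserves order, and $F_0=e^{\lambda s}P_{0,s}F_s$. By Step 5,

$$F_s(y)-F_s(x)=\psi(y)-\psi(x)-\int_s^\infty e^{\lambda(r-s)}\langle b_r\psi',(\delta_y-\delta_x)P_{s,r}\rangle\,dr,$$

and the integral tends to 0 as $s\to\infty$. So, for some $s>0$, the function $F_s$ has a point of increase $z$.

If $x<y$, the trajectories from $x$ and $y$ are strictly on opposite sides of $z$ at time $s$ with positive probability. To see this, choose a driving path which steers $(x+y)/2$ to $z$, and use continuity with respect to the driving path. Thus $F_0$ is strictly increasing, and $\int F_0^2du_0>0$ unless $u_0$ is a Dirac mass. □

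To pass to products of $N$ measures, we need (3.4) in the Hellinger distance $\mathsf h$, defined by $\mathsf h(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

LEMMA 3.4. *Let $(v_t,\mu,\vartheta)$ be either $(u_t,\Lambda,\theta)$ or $(u_t^x,\omega,\theta^x)$. Uniformly in $u_0$ and $x$,*

$$\Big\|\sqrt{dv_t/du_\infty}-1+\tfrac12e^{-\mu t}L\vartheta\Big\|_{L^2(u_\infty)}=o(e^{-\mu t}).$$

PROOF. Fix $\delta\in(0,1)$. By (3.4) and the boundedness of the kernel of $P_\delta$, the density of $v_{t-\delta}P_\delta$ with respect to $u_\infty$ is

$$1-e^{-\mu(t-\delta)}P_\delta L\vartheta+o(e^{-\mu t})$$

in the supremum norm. The squared Hellinger distance is at most the relative entropy, so Girsanov's theorem gives

$$\mathsf h(v_t,v_{t-\delta}P_\delta)^2\le\frac14\int_{t-\delta}^t\langle|b_r|^2,v_r\rangle\,dr\le C\delta e^{-2\mu t}.$$

Let $t\to\infty$ and then $\delta\to0$. The convergence $e^{\mu\delta}P_\delta L\vartheta\to L\vartheta$ in $L^2(u_\infty)$ is uniform, since $\vartheta$ stays in a bounded subset of a finite-dimensional space. □

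## 4. Uniform estimates for the particle system.

Distances on $(\mathbb R^d)^N$ are Euclidean and are not normalized by $N$. By (H2), $\operatorname{Hess}U\ge-C_0\operatorname{Id}$.

Let $X=(X^1,\dots,X^N)$ consist of independent solutions of the frozen equation (2.1) such that $\frac1N\sum_i\mathcal L(X_0^i)=u_0$. Then $\frac1N\sum_i\mathcal L(X_t^i)=u_t$ at all times. Let $Y$ solve (1.2) with the same Brownian motions and $Y_0=\pi X_0$. This covers both independent initial data and a deterministic configuration with empirical measure $u_0$.

### 4.1. *Contraction up to a constant.*

We begin with the coupling of [19] on a finite time interval.

LEMMA 4.1. *For $t\le t_1$, we have $\mathbb E|Y_t-X_t|^2\le C_{t_1}\|u_0\|_{2m}$.*

PROOF. The difference $D=Y-\pi X$ satisfies $\frac d{dt}|D|\le C_0|D|+|\xi|$, where

$$\xi_i=\frac1N\sum_j\big[\nabla W(X_t^i-X_t^j)-\nabla W*\mathcal L(X_t^j)(X_t^i)\big].$$

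For fixed $i$, the terms with $j\ne i$ are orthogonal. Therefore $\mathbb E|\xi|^2\le C\|u_t\|_{2m}\le C\|u_0\|_{2m}$. It remains to apply Gronwall's lemma and to note that

$$\mathbb E|X_t-\pi X_t|^2=\frac1N\,\mathbb E\Big|\sum_iX_t^i\Big|^2\le\|u_t\|_2.\qquad\square$$

PROPOSITION 4.2. *There are $t_1$ and $C_1$, independent of $N$, such that all laws $\nu,\nu'$ on $\mathcal M$ satisfy*

$$\mathrm W_2(\nu\mathbf P_{t_1},\nu'\mathbf P_{t_1})\le\tfrac14e^{-C_0}\,\mathrm W_2(\nu,\nu')+C_1.$$

PROOF. Let $y,z\in\mathcal M$ have empirical measures $u_0,u_0'$, and let $P,P'$ be the corresponding kernels. By (2.3), applied to $(X_0,X_0')=(y_I,z_I)$ with $I$ uniform,

$$\sum_i\mathrm W_2(\delta_{y_i}P_{0,2},\delta_{z_i}P_{0,2}')^2\le C|y-z|^2.$$

Let $j\ge2$ and $v=\delta_{z_i}P'_{0,j}$. Synchronous coupling, Lemma 2.1 and (3.3) give

$$\mathrm W_2(vP_{j,j+1},vP_{j,j+1}')\le C\sup_{j\le r\le j+1}\|u_r-u_r'\|_m\le Ce^{-\Lambda j}\frac{|y-z|}{\sqrt N}.$$

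We replace $P'$ by $P$ one unit interval at a time and use (2.6). For every integer $n\ge2$, this yields

$$\sum_i\mathrm W_2(\delta_{y_i}P_{0,n},\delta_{z_i}P_{0,n}')^2\le Ce^{-cn}|y-z|^2.$$

By Lemma 4.1,

$$\mathrm W_2(\delta_y\mathbf P_n,\delta_z\mathbf P_n)\le Ce^{-cn}|y-z|+C_n\big(\|u_0\|_{2m}+\|u_0'\|_{2m}\big)^{1/2}.$$

Apply this after running two particle systems synchronously for one unit of time. During that time their distance grows by at most the factor $e^{C_0}$. At its end, the expected moments are bounded by Lemma 2.1. It remains to take $t_1=n+1$ with $n$ large. □

### 4.2. *Propagation of chaos and loss of memory.*

COROLLARY 4.3. *For $u_0$ in a bounded set,*

$$\sup_{t\ge0}\mathrm W_2(\mathcal L(Y_t),\mathcal L(X_t))\le C.\tag{4.1}$$

*For all $y,z\in\mathcal M$ and $t\ge0$,*

$$\|\mathbf P_t(y,\cdot)-\mathbf P_t(z,\cdot)\|_{\rm TV}\le Ce^{-ct}(1+|y-z|).\tag{4.2}$$

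*Finally,*

$$\mathrm W_2(u_\infty^{(N)},u_\infty^{\otimes N})\le C.\tag{4.3}$$

PROOF. Let $\delta(t)$ be the distance in (4.1). Restart a particle system from $\pi X_t$. Proposition 4.2 and Lemma 4.1 give $\delta(t+t_1)\le\delta(t)/4+C$, which proves (4.1).

For (4.2) we follow the proof of Harris's theorem in [15]. Use reflection coupling for one unit of time. Until the two systems meet, their distance satisfies $dr\le C_0r\,dt+2\sqrt2\,d\beta$, where $\beta$ is a real Brownian motion. So the expected distance grows by at most the factor $e^{C_0}$. If $|y-z|\le4C_1$, the systems meet with probability at least some $\kappa\in(0,1)$ independent of $N$. If they have not met, use the coupling of Proposition 4.2 during the next $t_1$ units of time.

Consider the cost $\mathbf 1_{\{y\ne z\}}(1+\kappa|y-z|/C_1)$. After these two steps its expectation is at most

$$(1+\kappa)\,\mathbb P(\text{no meeting})+\frac{\kappa|y-z|}{4C_1}.$$

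If $|y-z|\le4C_1$, the first term is at most $1-\kappa^2$. Otherwise the sum is at most $1+\kappa|y-z|/(2C_1)$. In both cases the cost contracts by a fixed factor less than 1. Iteration gives (4.2).

To obtain (4.3), let $t\to\infty$ in (4.1) with $X_0\sim u_\infty^{\otimes N}$. □

## 5. An Ornstein–Uhlenbeck direction in the particle system.

Fix $\mu>0$. For each $N$, let $\vartheta^1,\dots,\vartheta^N$ belong to a fixed bounded subset of the span of the $\theta_k$ and $\psi_k$. Put $\bar\vartheta=\frac1N\sum_i\vartheta^i$, and assume that

$$L\vartheta^i+K\bar\vartheta=-\mu\vartheta^i,\qquad\int\nabla\bar\vartheta\,du_\infty=0,\qquad\frac1N\sum_i\|\vartheta^i\|_H^2\to\gamma.\tag{5.1}$$

Let $\zeta\in C_c^\infty(\mathbb R^d)$ be equal to 1 on the unit ball. Define

$$\tilde\vartheta^i(x)=\zeta(x/N^\alpha)\vartheta^i(x),\qquad\Theta(z)=\frac1{\sqrt N}\sum_i\tilde\vartheta^i(z_i).$$

Only finitely many polynomial bounds occur below. We choose $\alpha>0$ so small that all of them are $O(N^{1/8})$ on balls of radius $O(N^\alpha)$. In particular,

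$$\|\operatorname{Hess}\Theta\|_{\rm op}\le CN^{-3/8}.\tag{5.2}$$

By (4.3), there are $Z\sim u_\infty^{(N)}$ and $\bar Z\sim u_\infty^{\otimes N}$ with $\mathbb E|Z-\bar Z|^2\le C$.

### 5.1. *An approximate eigenfunction.*

LEMMA 5.1. *The sequence $\Theta(Z)$ is tight, and*

$$\mathbb E\big||\pi\nabla\Theta(Z)|^2-\gamma\big|\to0,\qquad\mathbb E|\mathbf L\Theta(Z)+\mu\Theta(Z)|\to0.$$

PROOF. Let $\Omega_N$ be the event that all $Z_i$ and $\bar Z_i$ have norm less than $N^\alpha$. By Lemma 2.1, the probability of its complement decays faster than any power of $N$. The quantities below have $L^2$ norms polynomial in $N$, so this complement can be ignored.

The variable $N^{-1/2}\sum_i\vartheta^i(\bar Z_i)$ is centered and has bounded variance. Moreover,

$$|\pi\nabla\Theta(\bar Z)|^2=\frac1N\sum_i|\nabla\tilde\vartheta^i(\bar Z_i)|^2-\Big|\frac1N\sum_i\nabla\tilde\vartheta^i(\bar Z_i)\Big|^2$$

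tends to $\gamma$ in $L^1$, by independence and (5.1). The first two claims follow by (5.2) and Taylor's formula.

For the last claim, define

$$S(z)=\sum_{i,j}\iint\nabla\vartheta^i(x)\cdot\nabla W(x-y)\,(\delta_{z_i}-u_\infty)(dx)\,(\delta_{z_j}-u_\infty)(dy).$$

Write $\nabla_iU(z)=\nabla V(z_i)+\frac1N\sum_j\nabla W*(\delta_{z_j}-u_\infty)(z_i)$. Where the truncation is inactive, we find

$$\sqrt N\,\mathbf L\Theta(z)=\sum_i(L\vartheta^i+K\bar\vartheta)(z_i)-\frac1N\sum_i\Delta\vartheta^i(z_i)-\frac{S(z)}N.$$

The first sum equals $-\mu\sqrt N\,\Theta(z)$ by (5.1). The second term is bounded in $L^1$. It remains to show that $\mathbb E[|S(Z)|;\Omega_N]=o(N^{3/2})$.

Each off-diagonal term of $S(\bar Z)$ is centered in each of its two variables. Its derivative in one variable is still centered in the other. By orthogonality,

$$\mathbb E\,S(\bar Z)^2+\mathbb E|\nabla S(\bar Z)|^2\le CN^2.$$

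On $\Omega_N$, Taylor's formula, (H3) and Lemma 3.1 give

$$|S(Z)-S(\bar Z)|\le|\nabla S(\bar Z)|\,|Z-\bar Z|+CN^{9/8}|Z-\bar Z|^2.$$

Thus $\mathbb E[|S(Z)|;\Omega_N]\le CN^{9/8}$. □

### 5.2. *Relaxation of a displaced equilibrium.*

Let $\Phi_\tau$ be the flow on $\mathcal M$ of the vector field $\pi\nabla\Theta$.

PROPOSITION 5.2. *For fixed $\tau,t\ge0$,*

$$\big\|\mathcal L(\Phi_\tau(Z))\mathbf P_t-u_\infty^{(N)}\big\|_{\rm TV}\to\Psi\big(\tau e^{-\mu t}\sqrt{\mu\gamma}\big).$$

PROOF. Put $e_1=|\pi\nabla\Theta|^2-\gamma$ and $e_2=\mathbf L\Theta+\mu\Theta$. Both tend to 0 in $L^1(u_\infty^{(N)})$. Let $O_t$ be the semigroup on $\mathbb R$ with generator $\gamma\partial_r^2-\mu r\partial_r$, and let $g=\mathcal N(0,\gamma/\mu)$ be its reversible measure. For $F\in C_c^\infty(\mathbb R)$,

$$(\mathbf L-\partial_t)\big[O_tF(\Theta)\big]=(O_tF)''(\Theta)\,e_1+(O_tF)'(\Theta)\,e_2.$$

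Since $\mathbf P_t$ is a contraction in $L^1$, Duhamel's formula gives

$$\|\mathbf P_t[F(\Theta)]-O_tF(\Theta)\|_{L^1(u_\infty^{(N)})}\to0.\tag{5.3}$$

Take expectations in (5.3) and then let $t\to\infty$. By tightness, this shows that $\Theta(Z)$ converges in law to $g$.

The flow is treated in the same way. The compactly supported functions

$$F_\tau(r)=F(r-\tau\gamma)\exp(\tau\mu r-\tau^2\mu\gamma/2)$$

satisfy $\partial_\tau F_\tau+\gamma F_\tau'-\mu rF_\tau=0$. Therefore the measures $\nu_\tau=F_\tau(\Theta)u_\infty^{(N)}$ satisfy

$$\partial_\tau\nu_\tau+\nabla\cdot(\nu_\tau\,\pi\nabla\Theta)=\big[F_\tau'(\Theta)\,e_1+F_\tau(\Theta)\,e_2\big]u_\infty^{(N)}$$

on $\mathcal M$. Transport by a flow preserves total variation. So $\nu_\tau$ differs from the image of $\nu_0$ under $\Phi_\tau$ by $o(1)$ in total variation.

Take $0\le F\le1$. By reversibility and (5.3), the density of $\mathcal L(\Phi_\tau(Z))\mathbf P_t$ is within $\int(1-F)\,dg+o(1)$ of $O_tF_\tau(\Theta)$ in $L^1(u_\infty^{(N)})$. Furthermore,

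$$\mathbb E|O_tF_\tau(\Theta(Z))-1|\to\int|O_tF_\tau-1|\,dg.$$

As $F\uparrow1$, the measure $F_\tau g$ tends to $\mathcal N(\tau\gamma,\gamma/\mu)$ in total variation, and $(O_tF_\tau)g$ tends to $\mathcal N(\tau\gamma e^{-\mu t},\gamma/\mu)$. The distance from the latter to $g$ is the announced limit. The argument includes the case $\gamma=0$, where $g=\delta_0$. □

## 6. The cutoff and its profile.

### 6.1. *Forgetting the labels.*

The next lemma is a version of a result of Han and Niles-Weed [16], whose approach through permanents and complex Gaussian variables we follow.

LEMMA 6.1. *Let $v^1,\dots,v^N$ be probability measures with average $v$, and suppose that $\kappa=\frac1N\sum_i\chi^2(v^i\,|\,v)<1$. Let $\nu$ be the symmetrization of $v^1\otimes\dots\otimes v^N$. Then $\chi^2(\nu\,|\,v^{\otimes N})\le\kappa/(1-\kappa)$.*

PROOF. Let $A$ be the Gram matrix of the densities $dv^i/dv$ in $L^2(v)$. Then $1+\chi^2(\nu\,|\,v^{\otimes N})=\operatorname{per}(A)/N!$. The matrix $A/N$ is stochastic, positive semidefinite and of trace $1+\kappa$. Its eigenvalues are therefore $\kappa_1=1$ and nonnegative numbers $\kappa_2,\dots,\kappa_N$ with sum $\kappa$.

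Let $\xi$ be a circular complex Gaussian vector with covariance $A$, and let $E_j$ be independent exponential variables with mean 1. Wick's formula and the arithmetic–geometric mean inequality give

$$\operatorname{per}(A)=\mathbb E\prod_i|\xi_i|^2\le\mathbb E\Big(\sum_j\kappa_jE_j\Big)^N=N!\sum_{n_1+\dots+n_N=N}\ \prod_j\kappa_j^{n_j}.$$

The last sum is at most $\prod_{j\ge2}(1-\kappa_j)^{-1}\le(1-\kappa)^{-1}$. □

### 6.2. *Proof of Theorem 1.4.*

The properties of the amplitudes are given by Lemma 3.3. We prove the three limits together. For uniformity, we let $u_0$ depend on $N$ within a bounded set.

In the first case, take $\mu=\omega$, $\vartheta^i=\theta^{y_i}$ and $v_t^i=u_t^{y_i}$. Here $\sum_i\psi^{y_i}=0$, because $u_0$ is the empirical measure of $y$. In the other two cases, take $\mu=\Lambda$, $\vartheta^i=\theta$ and $v_t^i=u_t$. After extraction of a subsequence, (5.1) holds and $\sqrt{\mu\gamma}$ is the limit of the relevant amplitude.

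In the second case we also permute the coordinates of $Y$ and $X$ by the same independent uniform permutation. Since $u_\infty^{(N)}$ is exchangeable, the distance to be computed is then $\|\mathcal L(Y_t)-u_\infty^{(N)}\|_{\rm TV}$ in all three cases.

Fix $M>|s|$ and put

$$t_0=\frac{\log N}{2\mu}-M,\qquad\tau=e^{\mu M},\qquad\epsilon=e^{-\mu t_0}=\frac\tau{\sqrt N}.$$

*Step 1: the independent particles at time $t_0$.* In the first and third cases, $X_{t_0}$ has law $\bigotimes_iv_{t_0}^i$. In the second case this holds up to $o(1)$ in total variation, by Lemma 6.1 and (2.5).

For large $N$, the map $x\mapsto x+\epsilon\nabla\tilde\vartheta^i(x)$ is a diffeomorphism. Let $f_iu_\infty$ be the image of $u_\infty$ under this map. By change of variables,

$$\log f_i(x+\epsilon\nabla\tilde\vartheta^i(x))=V(x+\epsilon\nabla\tilde\vartheta^i(x))-V(x)-\log\det(\operatorname{Id}+\epsilon\operatorname{Hess}\tilde\vartheta^i(x)).$$

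Taylor's formula gives $\sqrt{f_i}=1-\frac\epsilon2L\tilde\vartheta^i+O(N^{-7/8})$, uniformly on $\mathbb R^d$. Also $L\tilde\vartheta^i-L\vartheta^i\to0$ in $L^2(u_\infty)$, uniformly in $i$. Lemma 3.4 then shows that

$$\sum_i\mathsf h(v_{t_0}^i,f_iu_\infty)^2\to0.$$

The squared Hellinger distance is subadditive over products. Hence

$$\big\|\mathcal L(X_{t_0})-\mathcal L(\bar Z+\tau\nabla\Theta(\bar Z))\big\|_{\rm TV}\to0.\tag{6.1}$$

*Step 2: the interacting particles at time $t_0$.* By (5.2) and the tightness of $|\nabla\Theta(Z)|$ and $|Z-\bar Z|$,

$$\Phi_\tau(Z)=Z+\tau\,\pi\nabla\Theta(\bar Z)+o_{\mathbb P}(1).$$

Glue together the couplings given by (4.1), (6.1) and (4.3). With probability tending to 1 we have $X_{t_0}=\bar Z+\tau\nabla\Theta(\bar Z)$. Projecting on $\mathcal M$ gives

$$|Y_{t_0}-\Phi_\tau(Z)|\le|Y_{t_0}-X_{t_0}|+|Z-\bar Z|+o_{\mathbb P}(1).$$

The first two terms on the right have expectations bounded by a constant *which does not depend on $M$*.

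*Step 3: the last $M+s$ units of time.* By (4.2), and because total variation distances are at most 1,

$$\limsup_{N\to\infty}\big\|\mathcal L(Y_{t_0+M+s})-\mathcal L(\Phi_\tau(Z))\mathbf P_{M+s}\big\|_{\rm TV}\le Ce^{-c(M+s)}.$$

By Proposition 5.2, the distance from the second measure to $u_\infty^{(N)}$ tends to $\Psi(\sqrt{\mu\gamma}\,e^{-\mu s})$. Neither this limit nor the time $t_0+M+s$ depends on $M$. Letting $M\to\infty$ finishes the proof. □

### 6.3. *Proof of Theorem 1.3.*

Put $a_*=\sup_{\mathcal P}a$ and $\tilde a_*=\sup_{\mathcal P}\tilde a$. Both lie in $(0,\infty)$ by Lemma 3.3. We treat $d_N$; the proof for $\tilde d_N$ is the same. Write $t_N=\log N/(2\omega)+s$.

Let $u_0\in\mathcal P$. The recentered empirical measures of an independent sample from $u_0$ almost surely form a bounded set and converge to $u_0$ in $\mathrm W_2$. Theorem 1.4 and the continuity of $a$ give

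$$\liminf_{N\to\infty}\ \sup_yd_N(y,t_N)\ge\Psi(a(u_0)e^{-\omega s}).$$

Taking the supremum over $u_0$ proves the lower bound.

For the upper bound, fix $\delta,\varepsilon>0$. By Lemma 2.1 and Markov's inequality, the empirical measure of $Y_\delta$ belongs to the bounded set

$$\{\nu\in\mathcal P:\ \|\nu\|_k\le2^kC_{k,\delta}/\varepsilon\text{ for all integers }k\ge2\}$$

with probability at least $1-\varepsilon$, whatever the starting point. The Markov property and Theorem 1.4 give

$$\sup_yd_N(y,t_N)\le\sup_y\mathbb E_y\,d_N(Y_\delta,t_N-\delta)\le\varepsilon+\Psi(a_*e^{-\omega(s-\delta)})+o(1).$$

It remains to let $\delta$ and $\varepsilon$ tend to 0. □

## REFERENCES

[1] ARNAUDON, M., THALMAIER, A. and WANG, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* **130** 223–233.

[2] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

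[3] BARRERA, J., LACHAUD, B. and YCART, B. (2006). Cut-off for $n$-tuples of exponentially converging processes. *Stochastic Process. Appl.* **116** 1433–1446.

[4] BENEDETTO, D., CAGLIOTI, E., CARRILLO, J. A. and PULVIRENTI, M. (1998). A non-Maxwellian steady distribution for one-dimensional granular media. *J. Statist. Phys.* **91** 979–990.

[5] BOLLEY, F., GENTIL, I. and GUILLIN, A. (2013). Uniform convergence to equilibrium for granular media. *Arch. Ration. Mech. Anal.* **208** 429–445.

[6] BOURSIER, J., CHAFAÏ, D. and LABBÉ, C. (2023). Universal cutoff for Dyson Ornstein Uhlenbeck process. *Probab. Theory Related Fields* **185** 449–512.

[7] CARRILLO, J. A., MCCANN, R. J. and VILLANI, C. (2003). Kinetic equilibration rates for granular media and related equations: Entropy dissipation and mass transportation estimates. *Rev. Mat. Iberoamericana* **19** 971–1018.

[8] CATTIAUX, P., GUILLIN, A. and MALRIEU, F. (2008). Probabilistic approach for granular media equations in the non-uniformly convex case. *Probab. Theory Related Fields* **140** 19–40.

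[9] CHAFAÏ, D. and FATHI, M. (2024). On cutoff via rigidity for high dimensional curved diffusions. arXiv:2412.15969.

[10] CHAN-ASHING, S. (2026). On the cutoff phenomenon for Dyson–Jacobi processes. arXiv:2601.20390.

[11] DELARUE, F. and TSE, A. (2021). Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.

[12] DELGADINO, M. G., GVALANI, R. S., PAVLIOTIS, G. A. and SMITH, S. A. (2023). Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. *Comm. Math. Phys.* **401** 275–323.

[13] DIACONIS, P. (1996). The cutoff phenomenon in finite Markov chains. *Proc. Natl. Acad. Sci. USA* **93** 1659–1664.

[14] FÖLLMER, H. (1986). Time reversal on Wiener space. *Lecture Notes in Math.* **1158** 119–129. Springer, Berlin.

[15] HAIRER, M. and MATTINGLY, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117. Birkhäuser, Basel.

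[16] HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[17] KUWADA, K. (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* **258** 3758–3774.

[18] LEVIN, D. A., LUCZAK, M. J. and PERES, Y. (2010). Glauber dynamics for the mean-field Ising model: Cut-off, critical power law, and metastability. *Probab. Theory Related Fields* **146** 223–265.

[19] MALRIEU, F. (2003). Convergence to equilibrium for granular media equations and their Euler schemes. *Ann. Appl. Probab.* **13** 540–560.

[20] MONMARCHÉ, P. (2026). Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.

[21] SALEZ, J. (2025). Cutoff for non-negatively curved diffusion processes. arXiv:2501.01304.

[22] The mean-field limit of the log Sobolev constant. Preprint, arXiv:2612.41399.
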